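\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assm}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bg}{\mathbf g}
\newcommand{\bD}{\mathbf D}
\newcommand{\bU}{\mathbf U}
\newcommand{\bV}{\mathbf V}
\newcommand{\cF}{\mathcal F}
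\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Universality of entire eigenvectors of anisotropic\\ sample covariance matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider $\Sigma^{1/2}XX^*\Sigma^{1/2}$, where $\sqrt NX$ is a real $M\times N$ matrix with i.i.d.\ standardized entries having exponential tails. Assume that $M/N$ stays away from $0$, $1$ and $\infty$, and that $\Sigma$ is well conditioned with a regular deformed Mar\v cenko--Pastur law. Xi, Yang and Yin conjectured that the eigenvectors behave like independent Gaussian vectors with explicit anisotropic covariances. We prove this for entire eigenvectors with nonzero eigenvalues. For $0<\omega\le1/2$, any $N^{1-\omega}$ consecutive eigenvectors, or any $N^{1/2-\omega}$ prescribed ones, can be coupled with these Gaussian vectors with mean square Euclidean error $O(N^{-\omega/8})$ per vector. The entries may be discrete. For a positive fraction of the eigenvectors, no coupling has vanishing error. If the entries also have a smooth density and zero third moment, we identify the joint law of up to $N^c$ eigenvectors in total variation, in the bulk and at the edges. This law is explicit and does not depend on the entry distribution. Under the same assumptions it yields a central limit theorem for the individual Ledoit--P\'ech\'e shrinkage coefficients.
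\end{abstract}

\section{Introduction and main results}

Principal component analysis reports eigenvectors of a sample covariance matrix, and inference based on them requires their distribution. Let $x=(x_{i\mu})$ be a real $M\times N$ matrix with i.i.d.\ entries of mean zero and variance one, and let $\Sigma$ be deterministic and positive definite. Put
\[
X:=N^{-1/2}x,\qquad Y:=\Sigma^{1/2}X,\qquad Q_1:=YY^*,\qquad Q_2:=Y^*Y,\qquad T:=\Sigma^{-1}.
\]
With $K:=M\wedge N$, write the singular value decomposition as
\[
Y=\sum_{k=1}^Ks_k\xi_k\zeta_k^*,\qquad s_1\ge\dots\ge s_K,\qquad\lambda_k:=s_k^2 .
\]
Each pair $(\xi_k,\zeta_k)$ is given an independent uniform sign. We study the law of these vectors when $M$ and $N$ are comparable.

Since the dimension grows, this question is usually approached through a deterministic test vector $\bu$. The eigenvector empirical spectral distribution (VESD) $\sum_k\ip{\bu}{\xi_k}^2\delta_{\lambda_k}$ was studied in \cite{Sil,BMP}. Xi, Yang and Yin \cite{XYY} obtained nearly optimal convergence rates for it, and Yang \cite{Yang} described its fluctuations. On the basis of their results, the authors of \cite{XYY} conjectured that the $\xi_k$ are asymptotically independent and normal, with covariances given by the increments of the matrix-valued limit of the VESD. They pointed out that this statement is difficult even to formulate, and offered a finite-dimensional version as a substitute.

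The finite-dimensional version was proved by Ding, Li and Yang \cite{DLY} for entries with zero third moment, using the eigenvector moment flow of \cite{BY}. Lin and Pan \cite{LP} proved concentration of the quadratic forms $\ip{\xi_k}{A\xi_l}$, which refines the averaged formulas of Ledoit and P\'ech\'e \cite{LPe}. More is known for Wigner matrices. Finitely many projections were treated in \cite{KY13,TV,BY,MY}, and extreme coordinates in \cite{BBS,Osman,BL}. For smooth entries, Benigni and Lopatto \cite{BL} obtained the joint normality of $N^{1/4-\epsilon}$ coordinates of an eigenvector. Each of these results concerns a particular class of statistics.

In this paper we determine the law of the eigenvectors themselves, as points of $\R^M$, for non-Gaussian data with a general population. The conjecture of \cite{XYY} holds in Wasserstein distance, for almost as many eigenvectors as orthogonality allows. In total variation, which controls all statistics at once, it needs a correction. We compute the correction and show that it is universal among smooth entry distributions with zero third moment.

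\subsection{Main results}

For $z\in\mathbb C_+$, let $m(z)\in\mathbb C_+$ be the solution of
\begin{equation}\label{MP}
z=\mathfrak z(m):=-m^{-1}+N^{-1}\Tr(T+m)^{-1}.
\end{equation}
It is the Stieltjes transform of the deformed Mar\v cenko--Pastur law $\rho$ of $Q_2$, and it extends continuously to $(0,\infty)$. The support of $\rho$ in $(0,\infty)$ is a finite union of intervals $[a_{2l},a_{2l-1}]$. We use the regularity conditions of \cite{KY,XYY}.

\begin{defn}[Regularity]
The law $\rho$ is $\tau$-regular if its edges satisfy $a_l\ge\tau$, $\min_{l'\ne l}|a_l-a_{l'}|\ge\tau$ and $\|(1+m(a_l)\Sigma)^{-1}\|\le\tau^{-1}$, and if for every $\tau'>0$ its density is bounded below on each $[a_{2l}+\tau',a_{2l-1}-\tau']$, uniformly in $N$.
\end{defn}

\begin{assm}\label{main}
Fix $\tau>0$.

(i) The law of $x_{11}$ does not depend on $N$, and $\E e^{\tau|x_{11}|}<\infty$.

(ii) $\tau\le N/M\le\tau^{-1}$ and $|N/M-1|\ge\tau$.

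(iii) $\tau\le\Sigma\le\tau^{-1}$ and $\rho$ is $\tau$-regular. The matrix $\Sigma$ need not be diagonal.
\end{assm}

For $k\le K$ define $\gamma_k$ by $\rho([\gamma_k,\infty))=(k-1/2)/N$, and set
\[
m_k:=m(\gamma_k),\qquad\bD_k:=\frac1{N\gamma_k}\,\frac{\Sigma}{|1+m_k\Sigma|^2},\qquad b_k:=\frac1{\gamma_k|m_k|^2}.
\]
Taking imaginary parts of $\mathfrak z(m_k)$ and $m_k\mathfrak z(m_k)$ gives $\Tr\bD_k\Sigma=b_k$ and $\Tr\bD_k=1$. When $\gamma_k$ and $\gamma_{k+1}$ lie in the same component, $\bD_k$ agrees to leading order with the covariance proposed in \cite{XYY}. All statements below are for large $N$ and are uniform in the indices.

\begin{thm}\label{thmW}
Suppose Assumption \ref{main} holds, and fix $\omega\in(0,1/2]$. Let $I\subset\{1,\dots,K\}$ be a deterministic set of size $r\ge1$ such that either

{\rm(a)} $r\le N^{1/2-\omega}$, or\quad{\rm(b)} $I$ consists of consecutive integers and $r\le N^{1-\omega}$.

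\noindent Then the singular vectors can be coupled with independent standard Gaussian vectors $\bg_k\in\R^M$, $\mathbf h_k\in\R^N$, $k\in I$, so that
\begin{equation}\label{W2}
\frac1r\sum_{k\in I}\E\Big(|\xi_k-\bD_k^{1/2}\bg_k|^2+|\zeta_k-N^{-1/2}\mathbf h_k|^2\Big)\le CN^{-\omega/8}.
\end{equation}
Conversely, for any set $I$ of any size $r$ and any coupling, the left-hand side is at least $cr/N$.
\end{thm}

For discrete data the eigenvectors cannot be close in total variation to a continuous law. The second theorem therefore requires some smoothness.

\begin{assm}\label{smooth}
We have $\E x_{11}^3=0$, and $x_{11}$ has a density $p=e^{-\mathcal V}$ with $\mathcal V\in C^4(\R)$. The first four derivatives of $\mathcal V$ grow at most polynomially, and $\liminf_{|y|\to\infty}\mathcal V'(y)\operatorname{sgn}y>0$.
\end{assm}

On the unit sphere of $\R^M$ define the probability measure
\begin{equation}\label{nu}
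\nu_k(d\xi):=\frac1{Z_k}\,\ip\xi{\Sigma\xi}^{-N/2}\exp\Big(-\frac{N\gamma_k}2\ip\xi{\Sigma^{-1}\xi}\Big)d\xi ,
\end{equation}
where $d\xi$ is surface measure. A \emph{frame} is a matrix with orthonormal columns. Given a frame $U'$, let $T'$ be the compression of $T$ to $U'^\perp$, and let $\Sigma':=T'^{-1}$. Replacing $\Sigma$ by $\Sigma'$ in \eqref{nu}, with the same $N$ and $\gamma_k$, gives a measure $\nu_k(\cdot\,|U')$ on the unit sphere of $U'^\perp$, with normalization $Z_k(U')$. Let $\nu_{k_1,\dots,k_r}$ be the law of the frame whose $j$-th column is drawn from $\nu_{k_j}(\cdot\,|U')$, where $U'$ consists of the preceding columns.

\begin{thm}\label{thmTV}
Suppose Assumptions \ref{main} and \ref{smooth} hold. For distinct deterministic $k_1,\dots,k_r\le K$, let $U=(\xi_{k_1},\dots,\xi_{k_r})$ and $V=(\zeta_{k_1},\dots,\zeta_{k_r})$. There is an absolute constant $C$ such that for any fixed $\epsilon>0$,
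\begin{equation}\label{TV}
d_{\rm TV}\big(\mathrm{Law}(U,V),\ \nu_{k_1,\dots,k_r}\otimes\mathrm{Haar}\big)\le r^CN^{-1/12+\epsilon}.
\end{equation}
In particular, $d_{\rm TV}(\mathrm{Law}(\xi_k),\nu_k)\le N^{-1/12+\epsilon}$ for every $k\le K$.
\end{thm}

\begin{rem}
Both theorems include the leading eigenvector and the eigenvectors at every other edge. Regularity excludes outliers, cusps and the hard edge. The exponent $1$ in (b) is optimal by the converse statement. We do not claim that the range in (a) or the error exponents are optimal. We expect that the third moment condition in Theorem \ref{thmTV} is unnecessary, but we have not removed it.
\end{rem}

\begin{rem}
The proofs use neither Dyson Brownian motion nor a new Green function comparison. They start from a Kac--Rice type formula, in which a few singular vectors are split off from the matrix. Decompositions of this kind are familiar for Gaussian and Gaussian divisible non-Hermitian matrices \cite{EKS,MO}. We control the resulting high-dimensional density by the Fourier and Brascamp--Lieb method of Ball \cite{Ball}, as used in \cite{RV}, combined with exponential tilting. Entropy was used in a different way to prove Gaussianity of eigenvectors of regular graphs in \cite{BS}. Our random matrix inputs are the results of \cite{KY,LP} recalled in Section \ref{sec:inputs}.
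\end{rem}

Section \ref{sec:app} gives two applications. Theorem \ref{thmW} is proved in Section \ref{sec:W} and Theorem \ref{thmTV} in Section \ref{sec:TV}. Appendix \ref{sec:supp} contains the analysis of the measure \eqref{nu} and two auxiliary estimates.

\section{Statistical applications}\label{sec:app}

\subsection{Scanning over many directions}

A test for a structured signal often scans a family $\mathcal U$ of unit vectors, for instance all sparse ones. Such families can be exponentially large, so the local laws cannot be combined with a union bound. However, $\xi\mapsto\sup_{\bu\in\mathcal U}\ip\bu\xi$ is $1$-Lipschitz. Under Assumption \ref{main}, Theorem \ref{thmW} with $\omega=1/2$ therefore gives, for every deterministic $\mathcal U$,
\[
\E\sup_{\bu\in\mathcal U}\ip\bu{\xi_k}=\E\sup_{\bu\in\mathcal U}\ip\bu{\bD_k^{1/2}\bg}+O(N^{-1/32}).
\]

\subsection{Fluctuations of the oracle shrinkage coefficients}

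Among estimators of $\Sigma$ with the same eigenvectors as $Q_1$, the best one in Frobenius norm assigns the eigenvalue $\ip{\xi_k}{\Sigma\xi_k}$ to $\xi_k$. This coefficient is close to $b_k$ \cite{LPe,DLY,LP}. Theorem \ref{thmTV} gives its fluctuations. For an analogous result in the bulk of deformed Wigner matrices, see \cite{CEHK}.

\begin{cor}\label{corCLT}
Under Assumptions \ref{main} and \ref{smooth}, the L\'evy distance between the law of $\sqrt N(\ip{\xi_k}{\Sigma\xi_k}/b_k-1)$ and $\mathcal N(0,\varsigma_k^2)$ tends to zero, where
\[
\varsigma_k^2:=4\Re\frac{m'(\gamma_k)}{m_k^2}-2=\frac{2(1-|\beta_k|^2)}{|1-\beta_k|^2}=O(1),\qquad\beta_k:=\frac1N\Tr\Big(\frac{m_k\Sigma}{1+m_k\Sigma}\Big)^2 .
\]
\end{cor}

The proof is in Section \ref{sec:nu}. The identity $\Tr\bD_k\Sigma=b_k$ gives $|\beta_k|\le1$, with equality exactly when $\Sigma$ is scalar.

The corollary also shows how the Gaussian conjecture has to be corrected. Let $\nu_k^0$ be $\mathcal N(0,\bD_k)$ conditioned on the unit sphere. Since
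\begin{equation}\label{Dinv}
\bD_k^{-1}=N\gamma_k(T+2\Re m_k+|m_k|^2\Sigma),
\end{equation}
the density $d\nu_k/d\nu_k^0$ is proportional to $\exp(\frac N2(t-1-\log t))$, where $t=\ip\xi{\Sigma\xi}/b_k$. Under $\nu_k$ the exponent is $N(t-1)^2/4+o(1)$ in probability. Hence $d_{\rm TV}(\nu_k,\nu_k^0)$ does not tend to zero unless $\varsigma_k\to0$.

\section{Proof of Theorem \ref{thmW}}\label{sec:W}

\subsection{Local laws and their consequences}\label{sec:inputs}

An event holds \emph{with high probability} if its complement has probability $O(N^{-D})$ for every fixed $D$. We write $A\prec B$, or $A=O_\prec(B)$, if $|A|\le N^\epsilon B$ with high probability for every fixed $\epsilon>0$. If $B\ge N^{-C}$ is deterministic and $A$ has polynomially bounded moments, this bound passes to conditional expectations of $A$.

Let $\kappa(E)$ be the distance from $E$ to the nearest edge. By \cite[Appendix A]{KY}, the edges are bounded in size and number, and $|m(z)|\asymp1$ for bounded $z$ with $\Re z\ge c$. Moreover,
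\begin{equation}\label{mfacts}
\begin{gathered}
|m'(E)|\le C\kappa(E)^{-1/2}\quad\text{for } c\le E\le C,\\
\Im m(E)\asymp\sqrt{\kappa(E)},\quad\|(T+m(E))^{-1}\|\le C\quad\text{for } E\in\operatorname{supp}\rho\setminus\{0\}.
\end{gathered}
\end{equation}
In particular $c/N\le\bD_k\le C/N$. Let $n_k\ge1$ be the rank of $\gamma_k$ counted from the nearer end of its component, so that $\kappa(\gamma_k)\asymp(n_k/N)^{2/3}$.

\begin{thm}[{\cite[Theorems 3.6 and 3.12]{KY}, \cite[Corollary 2.3]{LP}}]
Suppose Assumption \ref{main} holds. Let $\bu,\bv$ be deterministic unit vectors, and let $A$ be a deterministic complex matrix with $\|A\|\le C$. Uniformly in $k,l\le K$, and in $c\le|z|\le C$ with $\Im z\ge N^{-1+\epsilon}$,
\begin{gather}
|\lambda_k-\gamma_k|\prec N^{-2/3}n_k^{-1/3},\qquad|\ip\bu{\xi_k}|+|\ip\bv{\zeta_k}|\prec N^{-1/2},\label{rig}\\
\ip\bu{Y(Q_2-z)^{-1}\bv}\prec(N\Im z)^{-1/2},\label{ll}\\
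\ip{\xi_k}{A\xi_l}-\delta_{kl}\Tr\bD_kA\prec(Nn_kn_l)^{-1/6}.\label{eth}
\end{gather}
\end{thm}

Here \eqref{ll} is the off-diagonal block of the anisotropic local law, and the delocalization bound in \eqref{rig} is the usual consequence of its diagonal blocks. Rigidity implies that
\begin{equation}\label{count}
\sup_{E>0}\big|\#\{k:\lambda_k\ge E\}-N\rho([E,\infty))\big|\prec1 .
\end{equation}
In particular, intervals of length $t\ge1/N$ contain $O_\prec(Nt)$ of the $s_k$, simultaneously for all such intervals. Define
\[
H:=\begin{pmatrix}0&Y\\Y^*&0\end{pmatrix},\qquad\Phi_k:=\log|m_k|+\gamma_k\Re m_k-\frac1N\log|\det(1+m_k\Sigma)|,
\]
\[
\Delta_k:=\gamma_k^{(M-N)/2}e^{-N-N\Phi_k},\qquad\Gamma_k:=\Delta_k\Big(\frac N{2\pi}\Big)^{(M+N)/2}(\det\Sigma)^{-1/2}.
\]

\begin{lem}\label{lemdet}
Fix $\epsilon>0$. With high probability, for all $k\le K$ and all $w$ with $\Im w\ge1/N$ and $|w-\sqrt{\gamma_k}|\le c$,
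\[
|\det(H-w)|\le\Delta_k\exp\big(CN|w-\sqrt{\gamma_k}|+N^\epsilon\big).
\]
\end{lem}

\begin{proof}
We have
\[
\int\log(t-z)\,\rho(dt)=-1-\log m(z)-zm(z)+N^{-1}\Tr\log(1+m(z)\Sigma),
\]
because both sides have derivative $-m(z)$ by \eqref{MP}, and their difference vanishes as $z\to-\infty$. The real part equals $-1-\Phi_k$ at $\gamma_k$ and is Lipschitz nearby. Next, $|\det(H-w)|=|w|^{M-N}|\det(Q_2-w^2)|$. The function $t\mapsto\log|t-w^2|$ has total variation $O(\log N)$ on $[0,C]$, so the claim follows from \eqref{count}.
\end{proof}

The next lemma is a localized, off-diagonal form of the VESD estimate in \cite{XYY}.

\begin{lem}\label{lemint}
If $I$ consists of $r$ consecutive indices and $\bu,\bv$ are deterministic unit vectors, then
\[
\sum_{k\in I}s_k\ip\bu{\xi_k}\ip{\zeta_k}\bv\prec N^{-1/2}(r/N)^{1/3}.
\]
\end{lem}

\begin{proof}
After splitting $I$, we may assume that the $\gamma_k$, $k\in I$, lie in one component. Their convex hull $[E_1,E_2]$ has length at most $\ell:=C(r/N)^{2/3}$. Let $\eta=N^{-1+\epsilon}$ and integrate \eqref{ll} over $[E_1,E_2]+i\eta$. Moving the contour to the other three sides of a rectangle of height $\ell$ bounds the integral by $O_\prec(\sqrt{\ell/N})$.

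The imaginary part of the integral is $\pi\sum_k\phi(\lambda_k)s_k\ip\bu{\xi_k}\ip{\zeta_k}\bv$, where $\phi$ is the convolution of $\mathbf 1_{[E_1,E_2]}$ with the Cauchy kernel of width $\eta$. By \eqref{count}, $\sum_k|\phi(\lambda_k)-\mathbf 1_{k\in I}|\prec N\eta$. By delocalization, replacing $\phi(\lambda_k)$ by $\mathbf 1_{k\in I}$ costs $O_\prec(\eta)$.
\end{proof}

\subsection{The density of the eigenvector equation}

The following estimate is the basic tool for both theorems. Let $\bU\in\R^{M\times r}$ and $\bV\in\R^{N\times r}$ be deterministic, with $\|\bU^*\bU-1\|+\|\bV^*\bV-1\|\le\delta$. Let $S$ be diagonal with $\|S\|\le C$, and let $V_\perp$ be a frame spanning $\bV^\perp$. Write $\alpha=(i,\mu)$ for the index of an entry, and set
\[
\theta:=\sqrt N\,\Sigma^{-1/2}\bU S\bV^*,\quad\mathfrak t:=\max_\alpha|\theta_\alpha|,\quad\mathfrak c:=\max_i|\bU^*\Sigma^{1/2}\mathbf e_i|^2+\max_\mu|\bV^*\mathbf e_\mu|^2,\quad d:=r(M+N-r).
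\]

\begin{prop}\label{propBL}
Let $\delta,\mathfrak t,\mathfrak c,\eta\ge0$ be smaller than a sufficiently small constant. Suppose that either $\mathfrak c\le\eta^{3/2}$, or $\eta=0$ and Assumption \ref{smooth} holds. Let $\bg\in\R^d$ be an independent standard Gaussian vector. Then $(Y\bV,V_\perp^*Y^*\bU)+\sqrt{\eta/N}\,\bg$ has a continuous density, whose value at $(\bU S,0)$ is at most
\[
\Big(\frac N{2\pi}\Big)^{d/2}(\det\Sigma)^{-r/2}\det(\bU^*\Sigma\bU)^{-(N-r)/2}\exp\Big(-\frac N2\Tr S^2\bU^*T\bU+CrN\mathcal E\Big),
\]
where $\mathcal E:=\delta+\eta+\mathfrak c+|\E x_{11}^3|\,\mathfrak t+\mathfrak t^2$.
\end{prop}

\begin{proof}
Let $V=\bV(\bV^*\bV)^{-1/2}$ and $W=\Sigma^{1/2}\bU(\bU^*\Sigma\bU)^{-1/2}$. Define the linear maps
\[
Lx:=(xV,\,V_\perp^*x^*W),\qquad A(B_1,B_2):=\big(\Sigma^{1/2}B_1(\bV^*\bV)^{1/2},\,B_2(\bU^*\Sigma\bU)^{1/2}\big).
\]
Then $LL^*=I_d$, both $A$ and $A^{-1}$ are bounded, and
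\[
\det A=(\det\Sigma)^{r/2}\det(\bU^*\Sigma\bU)^{(N-r)/2}e^{O(rN\delta)}.
\]
Our random vector is $N^{-1/2}A(Lx+\mathbf n)$, where $\mathbf n=\sqrt\eta A^{-1}\bg$. Put
\[
y_\pm:=\big(\sqrt N\Sigma^{-1/2}\bU S(\bV^*\bV)^{\pm1/2},0\big).
\]
We need the density of $Lx+\mathbf n$ at $y_-$. Note that $L^*y_+=\theta$, that $\ip{y_+}{y_-}=N\Tr S^2\bU^*T\bU$, and that $|y_+|^2=\ip{y_+}{y_-}+O(rN\delta)$.

Tilt the law of $(x,\mathbf n)$ by $\exp\ip{y_+}{Lx+\mathbf n}$. The entries stay independent, with $x_\alpha$ tilted by $e^{\theta_\alpha x_\alpha}$, and $\mathbf n$ is only shifted. The original density at $y_-$ is the tilted density times
\[
e^{-\ip{y_+}{y_-}}\,\E e^{\ip{y_+}{\mathbf n}}\prod_\alpha\E e^{\theta_\alpha x_\alpha}\le\exp\big(-\tfrac12\ip{y_+}{y_-}+CrN\mathcal E\big).
\]
It remains to bound the tilted density by $(2\pi)^{-d/2}e^{CrN\mathcal E}$.

Let $\mathbf l_\alpha$ be the columns of $L$ and $c_\alpha=|\mathbf l_\alpha|^2$, discarding zero columns. Then $\sum_\alpha\mathbf l_\alpha\mathbf l_\alpha^*=I_d$, $\sum_\alpha c_\alpha=d$ and $c_\alpha\le C\mathfrak c$. Let $\hat p_\alpha$ be the characteristic function of the tilted $x_\alpha$, and let $f_\alpha(t)=|\hat p_\alpha(t)|e^{-c\eta t^2}$. By Fourier inversion and the geometric Brascamp--Lieb inequality \cite{Ball}, the tilted density is at most
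\[
(2\pi)^{-d}\int_{\R^d}\prod_\alpha f_\alpha(\ip{\mathbf l_\alpha}{t})\,dt\le(2\pi)^{-d/2}\prod_\alpha\mathcal I_\alpha^{c_\alpha},\qquad\mathcal I_\alpha:=\frac1{\sqrt{2\pi c_\alpha}}\int_\R f_\alpha(t)^{1/c_\alpha}dt .
\]
The tilted variance is $\sigma_\alpha^2=1+O(\mathcal E)$, and $|\hat p_\alpha(t)|^2\le\exp(-\sigma_\alpha^2t^2+Ct^4)$. For a small constant $t_0$, the region $|t|\le t_0$ therefore contributes at most $\sigma_\alpha^{-1}(1+Cc_\alpha)$ to $\mathcal I_\alpha$.

The region $|t|>t_0$ contributes $O(c_\alpha)$. In the first case this follows from $\eta/c_\alpha\ge c\,c_\alpha^{-1/3}$. In the second case the tilted densities are bounded and close to $p$ in $L^1$, so $\int|\hat p_\alpha|^2\le C$ and $\sup_{|t|>t_0}|\hat p_\alpha|\le1-c$. Thus $\mathcal I_\alpha\le1+C\mathcal E$, which proves the claim.
\end{proof}

\subsection{Construction of the coupling}

The singular vectors need not have a density. We perturb them by a noise adapted to $H$, chosen so that the perturbed vectors have a density of Kac--Rice form.

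\begin{proof}[Proof of Theorem \ref{thmW}]
Let $\delta=N^{-\omega/8}$ and $\eta=\delta^4$, so that $r/N\le\delta^8$. Let $\hat s_k$ be the point of $N^{-5}\mathbb Z$ nearest to $s_k$, and put $\bz_k=(\xi_k,\zeta_k)$. Given $x$ and the signs, choose independent Gaussian vectors
\[
\by_k=(\bu_k,\bv_k)\sim\mathcal N\Big(\bz_k,\ \frac\eta N\big((H-\hat s_k)^2+\delta^2\big)^{-1}\Big),\qquad k\in I.
\]
Their covariances are at most $\delta^2/N$, so $\E|\by_k-\bz_k|^2\le C\delta^2$. Write $\bU=(\bu_k)_{k\in I}$, $\bV=(\bv_k)_{k\in I}$ and $S=\operatorname{diag}(\hat s_k)$.

\emph{Step 1: a priori bounds.} We claim that with high probability
\begin{equation}\label{good}
\begin{gathered}
\max_k|\hat s_k^2-\gamma_k|\le\delta,\qquad\|\bU^*\bU-1\|+\|\bV^*\bV-1\|\le C\delta,\qquad\mathfrak c\le\delta^6,\\
\|\bU^*\Sigma\bU-\operatorname{diag}(b_k)\|_1\le Cr\delta,\qquad\mathfrak t\le\delta,
\end{gathered}
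\end{equation}
where $\|\cdot\|_1$ is the trace norm. The first bound is rigidity. A net argument shows that the matrix with columns $\by_k-\bz_k$ has norm at most $C\delta$, which gives the second. Delocalization and Gaussian tails give $\mathfrak c\prec r/N$. For the unperturbed frame $U=(\xi_k)_{k\in I}$, \eqref{eth} yields
\[
\|U^*\Sigma U-\operatorname{diag}(b_k)\|_1\prec\sqrt r\Big(\sum_{k,l\in I}(Nn_kn_l)^{-1/3}\Big)^{1/2}\le Cr(r/N)^{1/6},
\]
and the fourth bound follows.

In case (a), delocalization gives $\mathfrak t\prec r/\sqrt N\le\delta^8$. In case (b), expand
\[
\theta_{i\mu}=\sqrt N\sum_{k\in I}\hat s_k\ip{\Sigma^{-1/2}\mathbf e_i}{\bu_k}\ip{\bv_k}{\mathbf e_\mu}
\]
in the noise. The term without noise is $O_\prec((r/N)^{1/3})$ by Lemma \ref{lemint}. The linear terms and the centered quadratic term are sums of conditionally independent centered variables, and are $O_\prec(\sqrt{r/N})$. Finally, the covariance of $\by_k$ equals $N^{-1}\delta^3\Im(H-w)^{-1}$ with $w=\hat s_k+i\delta$, and the off-diagonal block of $(H-w)^{-1}$ is $Y(Q_2-w^2)^{-1}$. By \eqref{ll} and a union bound over the grid, the conditional mean of the quadratic term is $O_\prec(r/N)$. This proves \eqref{good}.

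\emph{Step 2: the density.} Let $\Omega$ be the event that \eqref{good} holds, that $\|H\|\le C$, and that the bound of Lemma \ref{lemdet} holds with $\epsilon=1/2$. Let $\mathfrak g$ be the density of $\mathcal N(0,\eta N^{-1}I_{M+N})$. Since $|(H-\hat s_k)\bz_k|\le N^{-5}$, on $\Omega$ the conditional density of $\by_k$ at a bounded point $\by$ is at most
\[
|\det(H-\hat s_k-i\delta)|\ \mathfrak g\big((H-\hat s_k)(\by-\bz_k)\big)\le\Delta_ke^{CN\delta}\,\mathfrak g\big((H-\hat s_k)\by\big).
\]
Fix a value of $(\bU,\bV)$. The density of the law of $(\bU,\bV)$ restricted to $\Omega$ is then at most
\[
e^{CrN\delta}\prod_{k\in I}\Delta_k\ \sum_S\E\prod_{k\in I}\mathfrak g\big((H-\hat s_k)\by_k\big).
\]
The sum is over the at most $N^{Cr}$ grid points $S$ for which \eqref{good} holds, and only $H$ is random in each expectation.

The product in the expectation is a Gaussian density evaluated at $(Y\bV-\bU S,\,Y^*\bU-\bV S)$. The $r^2$ coordinates of the second component along the span of $\bV$ contribute a factor at most $(N/\eta)^{r^2/2}$. The expectation of the remaining factor is the density in Proposition \ref{propBL}. By \eqref{good} we have $\mathcal E\le C\delta$ and $\log\det(\bU^*\Sigma\bU)=\sum_k\log b_k+O(r\delta)$. Also $r^2\log N\le rN\delta$. Hence the restricted density is at most
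\begin{equation}\label{densW}
e^{CrN\delta}\prod_{k\in I}\Gamma_kb_k^{-N/2}\exp\Big(-\frac{N\gamma_k}2\ip{\bu_k}{T\bu_k}\Big).
\end{equation}
By \eqref{Dinv} and the definition of $\Gamma_k$, the density of $\mathcal N(0,\bD_k)\otimes\mathcal N(0,N^{-1}I_N)$ at $(\bu_k,\bv_k)$ is exactly the $k$-th factor of this product times
\[
\exp\Big(-\frac N2\Big[2\gamma_k\Re m_k\,(|\bu_k|^2-1)+\Big(\frac{\ip{\bu_k}{\Sigma\bu_k}}{b_k}-1\Big)+(|\bv_k|^2-1)\Big]\Big).
\]
By \eqref{good}, the product of these exponentials is $e^{O(rN\delta)}$. So, conditionally on $\Omega$, the law of $(\bU,\bV)$ has density at most $e^{CrN\delta}$ with respect to the Gaussian law in the theorem.

\emph{Step 3: transport.} For a Gaussian measure $G$ with covariance at most $\sigma^2$, Talagrand's inequality \cite{Tal} states that $W_2^2(\cdot,G)\le2\sigma^2\operatorname{Ent}(\cdot\,|G)$. Here $\sigma^2=C/N$ and the entropy is at most $CrN\delta$, so the transport cost is at most $Cr\delta$. On $\Omega^c$ we use an independent Gaussian sample, at negligible cost. Removing the noise costs $Cr\delta^2$. This proves \eqref{W2}.

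For the converse, let $\mathbf G$ have columns $\bD_k^{1/2}\bg_k$. Since $U^*U=1$,
\[
\|\mathbf G^*\mathbf G-1\|_{\rm HS}\le(1+\|\mathbf G\|)\|\mathbf G-U\|_{\rm HS}.
\]
The left-hand side has second moment at least $\sum_{k,l\in I}\Tr\bD_k\bD_l\ge cr^2/N$. Moreover $\|\mathbf G\|\le C$ outside an event of probability $e^{-cN}$, whose contribution is negligible.
\end{proof}

\section{Proof of Theorem \ref{thmTV}}\label{sec:TV}

Assumptions \ref{main} and \ref{smooth} are in force from now on. We may assume $r\le N^{\omega_0}$ for a small absolute constant $\omega_0$, since otherwise \eqref{TV} is trivial for large $C$. \emph{In this section $\prec$ may hide a factor $r^C$ with $C$ absolute.} Put $I=\{k_1,\dots,k_r\}$ and $S=\operatorname{diag}(s_{k_j})$. Let $\varphi(y)=\mathcal V'(y)$ and $\psi(y)=\varphi(y)-y$. We also write $\varphi,\psi$ for the matrices obtained by applying these functions to the entries of $x$.

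\subsection{Sketch of the proof and auxiliary lemmas}

Let $f$ be the conditional density of the last pair of vectors, given the others, with respect to the claimed law. That law satisfies a Poincar\'e inequality with constant $C/N$, up to an exponentially small error. It therefore suffices to prove a rough upper bound on $f$ and to show that $|\nabla\log f|\ll\sqrt N$. The upper bound comes from Proposition \ref{propBL}. The gradient is a conditional expectation given the singular vectors. Conditioning on $(S,U,V)$ restricts $x$ to an affine space, and we evaluate the conditional expectation by integrating by parts within that space.

Call a frame $U'$ with at most $r$ columns \emph{$k$-admissible} if $\|(T'+m_k)^{-1}\|\le C_0$, where $C_0$ is a large constant. The next three lemmas are proved in Appendix \ref{sec:supp}.

\begin{lem}\label{lemnu}
Let $U'$ be $k$-admissible and $\nu=\nu_k(\cdot\,|U')$. Then:

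{\rm(i)} $\Gamma_kZ_k(U')(2\pi e/N)^{N/2}\le N^{Cr}$;

{\rm(ii)} $\nu(|\ip\ba\xi|\ge t)\le N^Ce^{-cNt^2}$ for $|\ba|\le1$ and $t>0$;

{\rm(iii)} for every Lipschitz function $F$,
\begin{equation}\label{poin}
\Var_\nu F\le\frac CN\int|\nabla F|^2d\nu+e^{-cN}\|F\|_\infty^2 .
\end{equation}
\end{lem}

\begin{lem}\label{lemflat}
For $k\le K$, all entries of $\varphi\zeta_k$ and of $\varphi^*\Sigma^{1/2}\xi_k$ are $O_\prec(1)$.
\end{lem}

\begin{lem}\label{lemgap}
For fixed $\epsilon,D>0$, all $k<K$ and all $t>0$, we have $\PP(s_k-s_{k+1}\le t/N)\le N^\epsilon t+N^{-D}$.
\end{lem}

We also use the following notion. A random vector $\ba\in\R^{M+N}$ is \emph{flat} for $H$ if $|\ba|\prec1$ and its inner products with all $(\xi_l,0)$ and $(0,\zeta_l)$, $l\le K$, are $O_\prec(N^{-1/2})$. By the spectral decomposition and \eqref{count}, flat vectors satisfy
\begin{equation}\label{flat}
\sup_{s\ge c}\ \ip\ba{|H-s-i/N|^{-1}\ba}\prec1 .
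\end{equation}

\subsection{A rough bound on the density}

\begin{lem}\label{lemadm}
Let $U'=(\xi_k)_{k\in I'}$ with $|I'|\le r$, and let $l\notin I'$, $l\le K$. Then $U'$ is $l$-admissible with high probability.
\end{lem}

\begin{proof}
Let $R=(T+m_l)^{-1}$. On $U'^\perp$ we have $(T'+m_l)^{-1}=R-RU'(U'^*RU')^{-1}U'^*R$. By \eqref{eth}, $U'^*RU'$ is within $o(1)$ of $\operatorname{diag}(\Tr\bD_kR)$ in norm. So it suffices to show that $|\Tr\bD_kR|\ge c$ for $k\neq l$.

The function $m\mapsto m(\gamma_k-\mathfrak z(m))$ vanishes at $m_k$ and $\overline m_k$, and differs from $N^{-1}\Tr(1+m\Sigma)^{-1}$ by an affine function. Computing its second divided difference at $m_k,\overline m_k,m_l$ in these two ways gives
\[
\gamma_k\Tr\bD_kR=\frac{m_l(\gamma_k-\gamma_l)}{(m_l-m_k)(m_l-\overline m_k)}.
\]
Put $t=|\gamma_k-\gamma_l|$ and $\kappa=\kappa(\gamma_k)$. By \eqref{mfacts}, $|m_l-m_k|\le Ct/\sqrt{\kappa+t}$ and $|m_l-\overline m_k|\le C\sqrt{\kappa+t}$. The claim follows.
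\end{proof}

Write $Y=USV^*+Y^\perp$, where $Y^\perp$ maps $V^\perp$ to $U^\perp$. Let $H^\perp$ be the restriction of $H$ to $U^\perp\oplus V^\perp$, and let $p_Y$ be the density of $Y$. Let $dU$ and $dV$ be the iterated surface measures on frames. The joint law of $(S,U,V,Y^\perp)$ is
\begin{equation}\label{KR}
2^{-r}\prod_{i<j}|s_{k_i}^2-s_{k_j}^2|\ J\ p_Y(USV^*+Y^\perp)\,dY^\perp dS\,dU\,dV,\qquad J:=\mathbf 1_{\rm rank}\prod_j|\det(H^\perp-s_{k_j})| .
\end{equation}
Here $\mathbf 1_{\rm rank}$ requires the $j$-th entry of $S$ to be the $k_j$-th singular value for each $j$. To verify \eqref{KR}, differentiate $Y$ in bases adapted to $U$ and $V$. The upper left block is $U^*dU\,S+dS-S\,V^*dV$, which gives the first product. The off-diagonal blocks apply $s_{k_j}-H^\perp$ to the component of $(d\xi_{k_j},d\zeta_{k_j})$ in $U^\perp\oplus V^\perp$, which gives $J$. The factor $2^{-r}$ accounts for the signs.

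\begin{prop}\label{propdom}
Let $\mathcal R=\nu_{k_1,\dots,k_r}\otimes\mathrm{Haar}$. For fixed $\epsilon,D>0$ and every Borel set $\mathcal B$,
\begin{equation}\label{dom}
\PP((U,V)\in\mathcal B)\le\exp(r^3N^{1/3+\epsilon})\,\mathcal R(\mathcal B)+N^{-D}.
\end{equation}
Moreover, uniformly over measurable functions $\ba=\ba(U,V)$ with $|\ba|\le C$,
\begin{equation}\label{conddeloc}
\max_{l\notin I,\ l\le K}\ip\ba{\xi_l}^2\prec N^{-2/3}.
\end{equation}
\end{prop}

\begin{proof}
With high probability the following hold. First, $|s_{k_j}^2-\gamma_{k_j}|\le N^{-2/3+\epsilon}$, and the parameters of $(S,U,V)$ satisfy $\mathfrak c+\mathfrak t^2\le r^2N^{-1+\epsilon}$. Second, for each $j$ the frame $U_{j-1}$ of the first $j-1$ columns is $k_j$-admissible. Third, by Lemma \ref{lemdet},
\[
|\det(H^\perp-s_{k_j})|\le N^{2r}|\det(H-s_{k_j}-i/N)|\le N^{2r}\Delta_{k_j}e^{CN^{1/3+\epsilon}}.
\]
Restrict \eqref{KR} to this event, insert the bound on $J$, and then integrate over all $Y^\perp$. The integral of $p_Y$ is the continuous density of $(YV,V_\perp^*Y^*U)$ at $(US,0)$, for fixed $U,V,S$. We bound it by Proposition \ref{propBL} with $\delta=\eta=0$ and $\E x_{11}^3=0$.

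By Schur's formula, $\det(U^*\Sigma U)=\prod_j\ip{\xi_{k_j}}{\Sigma'_j\xi_{k_j}}$, where $\Sigma'_j$ is associated with $U_{j-1}$. The total mass of $dV$ is $(2\pi e/N)^{rN/2}N^{O(r^2)}$. Replace $s_{k_j}^2$ by $\gamma_{k_j}$ in the exponent and integrate over $S$. The restricted density with respect to $\mathcal R$ is then at most
\[
\exp(Cr^3N^{1/3+\epsilon})\prod_j\Gamma_{k_j}Z_{k_j}(U_{j-1})(2\pi e/N)^{N/2}.
\]
Lemma \ref{lemnu}(i) now gives \eqref{dom}, since $\epsilon$ is arbitrary.

For \eqref{conddeloc}, apply \eqref{dom} to the indices $k_1,\dots,k_r,l$ and to the event that $U$ is $l$-admissible and $\ip\ba{\xi_l}^2\ge r^3N^{-2/3+2\epsilon}$. By Lemma \ref{lemnu}(ii), its reference measure is at most $N^C\exp(-cr^3N^{1/3+2\epsilon})$. Lemma \ref{lemadm} and a union bound finish the proof.
\end{proof}

\subsection{Integration by parts with the singular vectors fixed}

We first remove small gaps with a smooth cutoff, in the spirit of \cite{TV}. Let $\Theta\ge0$ be smooth on $[0,2)$, zero on $[0,1]$, equal to $(2-t)^{-1}$ near $2$, and infinite on $[2,\infty)$. Define
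\[
G_j:=(H^\perp-s_{k_j})^{-1},\qquad q:=N^{-13/6}\sum_j\Tr G_j^2,\qquad\chi:=e^{-\Theta(q)},\qquad d\PP_\chi:=\frac{\chi\,d\PP}{\E\chi}.
\]
If all gaps adjacent to the $s_{k_j}$ exceed $rN^{-13/12+\epsilon}$, then \eqref{count} gives $q\le1$ with high probability. By Lemma \ref{lemgap},
\begin{equation}\label{cut}
d_{\rm TV}(\PP,\PP_\chi)\prec N^{-1/12}.
\end{equation}
We now work under $\PP_\chi$, where all previous high probability bounds remain valid. The derivatives $\Theta^{(n)}(q)$ have bounded moments of every order, so they are $O_\prec(1)$. Also $\|G_j\|\le2N^{13/12}$, and hence
\begin{equation}\label{Gbound}
|G_j|\le CN^{1/12}|H^\perp-s_{k_j}-i/N|^{-1}.
\end{equation}

Let $\cF=\sigma(S,U,V)$ and $W=\Sigma^{1/2}U(U^*\Sigma U)^{-1/2}$. On $M\times N$ matrices define the orthogonal projections $\Pi A=(1-WW^*)A(1-VV^*)$ and $\Pi^\perp=1-\Pi$. By \eqref{KR}, given $\cF$ the matrix $x$ lies in a translate of the range of $\Pi$, with density proportional to $J\chi\prod_\alpha p(x_\alpha)$. The function $J\chi$ is smooth on this space, because $\chi$ vanishes near the set where the rank of some $s_{k_j}$ changes. The density decays exponentially. So integration by parts produces no boundary terms.

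\begin{lem}\label{lemibp}
We have $\|\E_\chi[x\psi^*|\cF]\|+\|\E_\chi[\psi^*x|\cF]\|\prec N^{1/3}$.
\end{lem}

\begin{proof}
Let $E_\alpha$ be the matrix units. By delocalization, $\|\Pi^\perp E_\alpha\|_{\rm HS}\prec N^{-1/2}$. We work on the $\cF$-measurable event that these norms are all at most $1/2$. Fix $\alpha\ne\beta$. There are linear combinations of $\Pi E_\alpha$ and $\Pi E_\beta$, with bounded coefficients, whose entries at $(\alpha,\beta)$ are $(1,0)$ and $(0,1)$. Let $\partial_\alpha$ and $\partial_\beta$ be the derivatives along them. The conditional density is proportional to $p(x_\alpha)p(x_\beta)e^{\mathcal L}$, where
\[
\mathcal L:=-\sum_{\iota\ne\alpha,\beta}\mathcal V(x_\iota)+\log J-\Theta(q).
\]
We claim that for $1\le n\le4$, every $n$-th derivative of $\mathcal L$ along $\Pi E_\alpha,\Pi E_\beta$ is $O_\prec(\vartheta^n)$, where $\vartheta:=N^{-5/12}$.

Consider the sum over $\iota$. On these entries $\Pi E_\alpha=-\Pi^\perp E_\alpha$. For $\alpha=(i,\mu)$, the first derivative is
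\[
\big(\varphi VV^*+WW^*\varphi-WW^*\varphi VV^*\big)_{i\mu}+O_\prec(N^{-1/2}).
\]
By Lemma \ref{lemflat}, the rows of $\varphi V$ and $\varphi^*W$ are $O_\prec(1)$, and hence $\|W^*\varphi V\|\prec\sqrt N$. The rows of $V$ and $W$ are $O_\prec(N^{-1/2})$. So the first derivative is $O_\prec(N^{-1/2})$. For $n\ge2$, H\"older's inequality and $\max_\iota|\mathcal V^{(n)}(x_\iota)|\prec1$ give the bound $O_\prec(N^{-n/2})$.

For the other two terms, the direction $\Pi E_{i\mu}$ changes $H^\perp$ by $N^{-1/2}(\ba\bb^*+\bb\ba^*)$, where
\[
\ba=(\Sigma^{1/2}(1-WW^*)\mathbf e_i,\,0),\qquad\bb=(0,\,(1-VV^*)\mathbf e_\mu).
\]
These vectors are within $O_\prec(N^{-1/2})$ of deterministic vectors, so they are flat. An $n$-th derivative of $\log J$ is a sum of $O(r)$ products of $n$ factors $N^{-1/2}\ip{\ba'}{G_j\ba''}$ with $\ba',\ba''$ flat. Each factor is $O_\prec(\vartheta)$ by \eqref{flat} and \eqref{Gbound}. A derivative of $q$ has the same form with two additional powers of $G_j$, and these are absorbed by the prefactor $N^{-13/6}$. This proves the claim.

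For a continuous $\phi$ of polynomial growth with $\int\phi p=0$, let $\mathcal S\phi(y)=p(y)^{-1}\int_y^\infty\phi p$. By Assumption \ref{smooth}, $\mathcal S\phi$ has polynomial growth. Moreover $(p\,\mathcal S\phi)'=-p\phi$ and $(n+1)\int y^n(\mathcal S\phi)p=\int y^{n+1}\phi p$. Since $\int\psi p=\int y\psi p=0$ and $\int y^2\psi p=-\E x_{11}^3=0$, we may apply $\mathcal S$ three times to $\psi$, twice to $y\psi$, and once to $y$. Integration by parts gives
\begin{align*}
\E_\chi[\psi(x_\alpha)x_\beta|\cF]&=\E_\chi\big[(\mathcal S^3\psi)(x_\alpha)\,(\mathcal Sy)(x_\beta)\,e^{-\mathcal L}\partial_\alpha^3\partial_\beta e^{\mathcal L}\,\big|\,\cF\big]\prec\vartheta^4,\\
\E_\chi[\psi(x_\alpha)x_\alpha|\cF]&=\E_\chi\big[(\mathcal S^2(y\psi))(x_\alpha)\,e^{-\mathcal L}\partial_\alpha^2e^{\mathcal L}\,\big|\,\cF\big]\prec\vartheta^2 .
\end{align*}
Here the integrands have polynomially bounded moments because $\|G_j\|\le2N^{13/12}$. Both matrices in the lemma thus have diagonal entries $O_\prec(N\vartheta^2)$ and off-diagonal entries $O_\prec(N\vartheta^4)$. Their norms are $O_\prec(N\vartheta^2+N^2\vartheta^4)=O_\prec(N^{1/3})$.
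\end{proof}

\subsection{The gradient estimate and conclusion}

Write $k=k_r$, $U=(U',\xi)$ and $V=(V',\zeta)$. Let $\mathsf K$ be the product of $\nu_k(\cdot\,|U')$ and the uniform law on the unit sphere of $V'^\perp$. Let $f$ be the density with respect to $\mathsf K$ of the conditional law of $(\xi,\zeta)$ given $(U',V')$ under $\PP_\chi$. By \eqref{KR} and dominated convergence, $f$ is positive and $C^1$ in $(\xi,\zeta)$.

\begin{lem}\label{lemscore}
The gradient of $\log f$ in $(\xi,\zeta)$ satisfies $\E_\chi|\nabla\log f|^2\prec N^{5/6}$.
\end{lem}

\begin{proof}
Rotations of $Y$ from either side preserve Lebesgue measure and $\chi$. So the logarithmic derivative of the density of $(U,V)$ along a rotation is the conditional expectation, given $(U,V)$, of the corresponding derivative of $\log p_Y$. The derivative of $\log p_Y$ along $\dot Y=BY$ is
\begin{equation}\label{dlogp}
-N\Tr(TBQ_1)-\Tr(\Sigma^{-1/2}B\Sigma^{1/2}x\psi^*).
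\end{equation}
If $B$ is $\cF$-measurable, bounded and of rank at most two, the second term has conditional expectation $O_\prec(N^{1/3})$ by Lemma \ref{lemibp}.

Let $\ba=\ba(U,V)\in U^\perp$ be a unit vector in the direction of $\nabla_\xi\log f$. The rotation generated by $B=\ba\xi^*-\xi\ba^*$ fixes $U'$ and moves $\xi$ in the direction $\ba$. The logarithmic derivative of the density of $(U,V)$ along it is
\begin{equation}\label{score1}
\E_\chi\big[-N\lambda_k\ip\ba{T\xi}+N\ip{Q_1\ba}{T\xi}\,\big|\,U,V\big]+O_\prec(N^{1/3}).
\end{equation}
Put $\bb=\xi-\Sigma'\xi/\ip\xi{\Sigma'\xi}$. This vector is bounded and lies in $U^\perp$. The projection of $T\Sigma'\xi$ to $U'^\perp$ is $\xi$, so $T(\xi-\bb)$ lies in the span of $U$. Since $Q_1\ba\in U^\perp$, we get $\ip{Q_1\ba}{T\xi}=\ip{Q_1\ba}{T\bb}$.

The vector field $\dot Y=\bb\ba^*Y=\bb\ba^*Y^\perp$ preserves $(S,U,V)$ and has divergence $(N-r)\ip\ba\bb$ in $Y^\perp$. It moves the remaining singular values at speed $\dot s_l=s_l\ip\ba{\xi_l}\ip\bb{\xi_l}$. Integrating by parts along it and using \eqref{dlogp}, we obtain
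\[
N\,\E_\chi[\ip{Q_1\ba}{T\bb}|\cF]=(N-r)\ip\ba\bb+\E_\chi\Big[\sum_{l\notin I}\dot s_l\,\partial_{s_l}\log(J\chi)\Big|\cF\Big]+O_\prec(N^{1/3}).
\]
By \eqref{conddeloc}, $\dot s_l\prec N^{-2/3}$. Since $q<2$, we have $|\partial_{s_l}\log(J\chi)|\le C(1+|\Theta'(q)|)\sum_j|s_l-s_{k_j}|^{-1}$. By \eqref{count} and \eqref{Gbound}, the sum of this over $l\notin I$ is $O_\prec(N^{13/12})$. The middle term is therefore $O_\prec(N^{5/12})$.

We also have $N|\lambda_k-\gamma_k|\prec N^{1/3}$. Hence \eqref{score1} equals
\[
-N\gamma_k\ip\ba{T\xi}-N\frac{\ip\ba{\Sigma'\xi}}{\ip\xi{\Sigma'\xi}}+O_\prec(N^{5/12}).
\]
The two main terms are exactly the logarithmic derivative of the density of $\nu_k(\cdot\,|U')$ in the direction $\ba$. Thus $|\nabla_\xi\log f|\prec N^{5/12}$.

To move $\zeta$, take $\dot Y=YB$ with $B$ antisymmetric and of rank two. The derivative of $\log p_Y$ is $-\Tr(\varphi^*xB)=-\Tr(\psi^*xB)$, so $|\nabla_\zeta\log f|\prec N^{1/3}$ by Lemma \ref{lemibp}. Both gradients have polynomially bounded moments, and the lemma follows.
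\end{proof}

\begin{proof}[Proof of Theorem \ref{thmTV}]
Let $\Lambda=e^{\sqrt N}$ and $F=\sqrt{f\wedge\Lambda}$. By Markov's inequality $\mathcal R(f>\Lambda)\le\Lambda^{-1}$. So \eqref{dom} shows that $f\le\Lambda$ with high probability. By Cauchy--Schwarz,
\[
\int|f-1|\,d\mathsf K\le2\int_{f>\Lambda}f\,d\mathsf K+\int\Big|F^2-\int F^2d\mathsf K\Big|d\mathsf K\le2\int_{f>\Lambda}f\,d\mathsf K+\sqrt{8\Var_{\mathsf K}F}.
\]
By Lemma \ref{lemadm}, $U'$ is $k$-admissible with high probability. In that case $\mathsf K$ satisfies \eqref{poin}, by the Poincar\'e inequality on the sphere and subadditivity of the variance. Since $|\nabla F|^2\le f|\nabla\log f|^2$,
\[
\Var_{\mathsf K}F\le\frac CN\,\E_\chi\big[|\nabla\log f|^2\,\big|\,U',V'\big]+\Lambda e^{-cN}.
\]
Lemma \ref{lemscore} now gives $\E_\chi\int|f-1|\,d\mathsf K\prec N^{-1/12}$. Together with \eqref{cut}, this shows that under $\PP$,
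\[
d_{\rm TV}\big(\mathrm{Law}(U,V),\ \mathrm{Law}(U',V')\otimes\mathsf K\big)\prec N^{-1/12}.
\]
Apply this to each initial segment of $k_1,\dots,k_r$ and add the errors to obtain \eqref{TV}.
\end{proof}

\appendix
\section{Supplementary material}\label{sec:supp}

\subsection{Proof of Lemma \ref{lemnu} and Corollary \ref{corCLT}}\label{sec:nu}

Write $\gamma=\gamma_k$, $M'=\dim U'^\perp$ and $a(\xi)=\ip\xi{\Sigma'\xi}$, and let $\mathbb S$ be the unit sphere of $U'^\perp$. For $u\in\R$ and $v>0$ with $T'+2u+v\Sigma'>0$, let $g_{u,v}$ be the centered Gaussian density with inverse covariance $N\gamma(T'+2u+v\Sigma')$. Put
\[
\Phi(u,v):=\frac12\log v+\gamma u-\frac1{2N}\log\det(1+2u\Sigma'+v\Sigma'^2).
\]
We use the identity
\begin{equation}\label{gamma}
a^{-N/2}=\frac{(N\gamma/2)^{N/2}}{\Gamma(N/2)}\int_0^\infty v^{N/2-1}e^{-N\gamma va/2}dv .
\end{equation}
It exhibits $\nu$ as a mixture of the probability measures $\nu_v\propto g_{u,v}|_{\mathbb S}$, which do not depend on $u$. The mixing density is proportional to
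\begin{equation}\label{weight}
\varpi(v):=v^{-1}e^{N\Phi(u,v)}\int_{\mathbb S}g_{u,v},
\end{equation}
which does not depend on $u$ either. By Stirling's formula and interlacing,
\begin{equation}\label{Z}
Z_k(U')=N^{O(r)}(e\gamma)^{N/2}\Big(\frac{2\pi}{N\gamma}\Big)^{M/2}(\det\Sigma)^{1/2}\int_0^\infty\varpi(v)\,dv .
\end{equation}
A centered Gaussian density $g$ decreases along rays. Hence, for $\mathcal A\subset\mathbb S$,
\begin{equation}\label{cone}
\int_{\mathcal A}g\le2M\int_{\{t\xi:\ \xi\in\mathcal A,\ 1/2\le t\le1\}}g(\by)\,d\by\le2M .
\end{equation}

\emph{Step 1: the saddle point.} Let $(u_*,v_*)=(\Re m_k,|m_k|^2)$, and let $\Phi^0$ be the function $\Phi$ with $\Sigma$ in place of $\Sigma'$. Then
\[
\Phi^0(\Re m,|m|^2)=\Re h(m),\qquad h(m):=\log m+\gamma m-N^{-1}\Tr\log(1+m\Sigma).
\]
Here $h'=\gamma-\mathfrak z$, so $h'(m_k)=0$ and $h''(m_k)=-1/m'(\gamma)$. Since $\Im m_k>0$, the pair $(\Re m,|m|^2)$ is a coordinate system near $m_k$, with Jacobian $2\Im m_k$. Therefore, at $(u_*,v_*)$,
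\begin{equation}\label{hess}
\Phi^0=\Phi_k,\quad\nabla\Phi^0=0,\quad\det\nabla^2\Phi^0=-\frac1{4|m'(\gamma)|^2(\Im m_k)^2},\quad\partial_u^2\Phi^0=\frac{\Re(m_k^2/m'(\gamma))}{(\Im m_k)^2}.
\end{equation}
The last identity follows by differentiating along the circle $|m|=|m_k|$. By \eqref{mfacts}, the determinant is at most $-c$, uniformly up to the edges.

By admissibility, $1+2u\Sigma'+v\Sigma'^2\asymp1$ in a fixed neighborhood of $(u_*,v_*)$, and the same holds for $\Sigma$. In this neighborhood the derivatives of $\Phi$ and $\Phi^0$ are bounded, and their second $u$-derivatives are $\asymp1$. The eigenvalue counting functions of $T$ and $T'$ differ by at most $r$, so $\Phi-\Phi^0=O(r/N)$ in $C^2$.

The implicit function theorem now gives a small constant $\delta_0$ and a function $u(v)$ on $\mathcal J:=[v_*-\delta_0,v_*+\delta_0]$ with $\partial_u\Phi(u(v),v)=0$. The function $\Psi(v):=\Phi(u(v),v)$ satisfies
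\begin{equation}\label{Psi}
\Psi(v_*)=\Phi_k+O(r/N),\qquad\Psi'(v_*)=O(r/N),\qquad-\Psi''=-\frac{\det\nabla^2\Phi}{\partial_u^2\Phi}\asymp1 .
\end{equation}
For $v\in\mathcal J$ let $g_v=g_{u(v),v}$, with covariance $D_v$. Then $D_v\asymp N^{-1}$, and the equation $\partial_u\Phi=0$ says that $\Tr D_v=1$. Under $g_v$, the variable $|\by|^2$ is a sum of independent $\chi^2_1$ variables with comparable weights. Fourier inversion at its mean gives
\begin{equation}\label{lclt}
\int_{\mathbb S}g_v=(1+o(1))(\pi\Tr D_v^2)^{-1/2}\asymp\sqrt N .
\end{equation}
Hence $\int_{\mathcal J}\varpi=e^{N\Phi_k+O(r)}$.

\emph{Step 2: the complement of $\mathcal J$.} Define
\[
\hat\Psi(v):=\min_{|u|\le\sqrt v}\Phi(u,v)=-\frac1N\log\max_{|m|^2=v}\big|m^{-N}e^{-N\gamma m}\det(1+m\Sigma')\big| ,
\]
where $\Phi=+\infty$ if the determinant vanishes. By Hadamard's three circles theorem, $\hat\Psi$ is concave in $\log v$. Since $\Phi$ is convex in $u$, we have $\hat\Psi(v_*)\ge\Psi(v_*)$.

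Consider $\tilde h(w)=h(m_ke^w)-h(m_k)$ on a small fixed disc, on which $|m_ke^w|^2\in\mathcal J$. As $N$ and $k$ vary, these functions are uniformly bounded and holomorphic, and they vanish to order at least two at $0$. They do not accumulate at the zero function, because $\Re\tilde h(it)\ge c(\Re(m_ke^{it})-u_*)^2$ for small real $t$. A nonzero holomorphic function vanishing to order at least two has negative real part somewhere in each half-disc $\pm\Re w>0$. By Montel's theorem, $\Re\tilde h\le-c$ somewhere in each half-disc, uniformly in $N$ and $k$.

It follows that $\hat\Psi\le\Phi_k-c$ at a point of $\mathcal J$ on each side of $v_*$. By concavity, $\hat\Psi(v)\le\Phi_k-c|\log(v/v_*)|$ outside $\mathcal J$. Using \eqref{cone} in \eqref{weight} gives $\int_{\mathcal J^c}\varpi\le e^{N\Phi_k-cN}$.

Now \eqref{Z} and the definition of $\Gamma_k$ prove (i). The mixing law gives mass at most $e^{-cN}$ to $\mathcal J^c$. For $v\in\mathcal J$, the bound (ii) holds for $\nu_v$ by \eqref{cone}, \eqref{lclt} and Gaussian tails. Since only $t\le1$ matters, (ii) follows for $\nu$.

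\emph{Step 3: \eqref{poin} holds for $\nu_v$ when $v\in\mathcal J$.} Let $B=D_v^{-1}$, and choose a small constant $c_1$ with $B\ge4c_1N$. Consider the probability density
\[
\tilde g(\by)\propto g_v(\by)\exp\big(-c_1N\big||\by|^2-1\big|\big).
\]
The function $||\by|^2-1|+|\by|^2$ is convex. So $\tilde g$ is $2c_1N$-strongly log-concave, and it satisfies a Poincar\'e inequality with constant $C/N$ \cite{BrL}. The law $\tilde\nu$ of $\by/|\by|$ under $\tilde g$ has density proportional to
\[
g_v(\xi)\int_0^\infty t^{M'/2-1}\exp\Big(-\frac{t-1}2\ip\xi{B\xi}-c_1N|t-1|\Big)dt .
\]
The integral is at least $c/N$ everywhere, so $\tilde g\le CNg_v$ by \eqref{lclt}. Since $\log t\le t-1$, the integral is at most $C/N$ on
\[
\mathcal A:=\{\xi\in\mathbb S:|\ip\xi{B\xi}-M'|\le c_1N\}.
\]

Let $\phi$ be a $C$-Lipschitz cutoff supported on $\{1/2\le|\by|\le2,\ \by/|\by|\in\mathcal A\}$. Choose it equal to $1$ when $|\by|^2$ and $\ip\by{B\by}/M'$ are both within a small constant of $1$. By Gaussian concentration, $\{\phi\ne1\}$ has measure at most $e^{-cN}$ under $g_v$, and hence under $\tilde g$. By \eqref{cone}, also $\nu_v(\mathcal A^c)\le e^{-cN}$. Thus both $\tilde\nu$ and $\nu_v$ are concentrated on $\mathcal A$, and their densities are comparable there. Apply the Poincar\'e inequality for $\tilde g$ to $\phi(\by)F(\by/|\by|)$, and let $\bar F$ be the mean of this function. We get
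\[
\int_{\mathcal A}(F-\bar F)^2d\tilde\nu\le\frac CN\int_{\mathcal A}|\nabla F|^2d\tilde\nu+e^{-cN}\|F\|_\infty^2 ,
\]
which gives \eqref{poin} for $\nu_v$.

\emph{Step 4: mixing.} Let $\bar\varpi$ be the mixing law conditioned on $\mathcal J$. By \eqref{Psi} and \eqref{lclt}, its density is comparable to a $cN$-strongly log-concave density. So it has Poincar\'e constant $C/N$. The function $\bar F(v)=\int Fd\nu_v$ has derivative $-\frac{N\gamma}2\operatorname{Cov}_{\nu_v}(F,a)$. Step 3 gives $\Var_{\nu_v}a\le C/N$, so $|\bar F'(v)|^2\le CN\Var_{\nu_v}F$. Hence
\[
\Var_{\bar\varpi}\bar F\le C\int\Var_{\nu_v}F\ \bar\varpi(dv).
\]
The law of total variance and Steps 2 and 3 prove (iii). \qed

\begin{proof}[Proof of Corollary \ref{corCLT}]
By Theorem \ref{thmTV} we may take $\xi\sim\nu_k$, so that $\Phi=\Phi^0$. By \eqref{weight}, \eqref{Psi}, \eqref{lclt} and Step 2, the mixing variable $v$ is such that $\sqrt N\log(v/v_*)$ is asymptotically centered normal. Its asymptotic variance is bounded, and by \eqref{hess} it equals
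\[
\frac1{v_*^2|\Psi''(v_*)|}=4\Re\frac{m'(\gamma_k)}{m_k^2}.
\]
By \eqref{gamma}, the variable $R:=N\gamma_kv\,a(\xi)$ has law $\chi_N^2$ and is independent of $\xi$. Since $\gamma_kv_*b_k=1$,
\[
\sqrt N\log(v/v_*)=\sqrt N\log(R/N)-\sqrt N\log(a(\xi)/b_k).
\]
The first term on the right tends to $\mathcal N(0,2)$. Dividing characteristic functions proves the claim. The second formula for $\varsigma_k^2$ follows from $m_k^2/m'(\gamma_k)=m_k^2\mathfrak z'(m_k)=1-\beta_k$.
\end{proof}

\subsection{Proof of Lemma \ref{lemflat}}

Let $H'$ be obtained by replacing the $i$-th row $X_i$ of $X$ with an independent copy $X_i'$. Then $H-H'=\ba\bb^*+\bb\ba^*$, where $\ba=(\Sigma^{1/2}\mathbf e_i,0)$ and $\bb=(0,X_i-X_i')$.

By delocalization, a vector of norm $O_\prec(1)$ that is independent of $H$ is flat for $H$. The vector $(0,X_i)$ is also flat for $H$, because $\ip{X_i}{\zeta_l}=s_l\ip{\Sigma^{-1/2}\mathbf e_i}{\xi_l}$. By symmetry, $\ba$ and $\bb$ are flat for both $H$ and $H'$. Let $\varphi_i$ be the $i$-th row of $\varphi$. The vector $\mathbf f=(0,N^{-1/2}\varphi_i)$ is independent of $H'$, so it is flat for $H'$.

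With $\bz=(\xi_k,\zeta_k)$ and $G'=(H'-s_k-i/N)^{-1}$, the equation $H\bz=s_k\bz$ gives
\[
\ip{\mathbf f}\bz=-\ip{\mathbf f}{G'\ba}\ip\bb\bz-\ip{\mathbf f}{G'\bb}\ip\ba\bz-\frac iN\ip{\mathbf f}{G'\bz}.
\]
By \eqref{flat}, the first two terms are $O_\prec(N^{-1/2})$. So is the third, because $|G'^*\mathbf f|^2\le N\ip{\mathbf f}{|G'|\mathbf f}\prec N$. Hence $(\varphi\zeta_k)_i\prec1$.

For the second bound, resample the $\mu$-th column $Y_\mu$ of $Y$. Take $\ba=(0,\mathbf e_\mu)$, $\bb=(Y_\mu-Y'_\mu,0)$ and $\mathbf f=(N^{-1/2}\Sigma^{1/2}\varphi\mathbf e_\mu,0)$. Since $\ip{Y_\mu}{\xi_l}=s_l\ip{\mathbf e_\mu}{\zeta_l}$, the same argument applies. \qed

\subsection{Proof of Lemma \ref{lemgap}}

Let $\ell=N^{-2/3+\epsilon}n_k^{-1/3}$. Choose a smooth $0\le\phi\le1$ that equals $1$ within distance $\ell$ of $\sqrt{\gamma_k}$, vanishes beyond distance $2\ell$, and satisfies $|\phi'|\le CN$. With high probability $\phi(s_k)=1$. By \eqref{mfacts} and \eqref{count}, the support of $\phi$ contains $O_\prec(N^{2\epsilon})$ singular values.

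Given all singular vectors, the singular values have density proportional to
\[
p_Y(Y)\prod_{l<l'}(s_l^2-s_{l'}^2)\prod_ls_l^{|M-N|}\qquad\text{on }s_1>\dots>s_K>0 .
\]
This density vanishes on the boundary. Integrate by parts along the field $\dot s_l=\phi(s_l)\mathbf 1_{l\le k}$. The terms containing $1/s_l$ or $1/(s_l+s_{l'})$ are nonnegative, and so are the terms $\phi(s_l)/(s_l-s_{l'})$ with $l\le k<l'$. Dropping all but one of them gives
\[
\E\frac{\phi(s_k)}{s_k-s_{k+1}}\le\E\bigg[\sum_l|\phi'(s_l)|+\sum_{l<l'\le k}\Big|\frac{\phi(s_l)-\phi(s_{l'})}{s_l-s_{l'}}\Big|+\sum_l\phi(s_l)\,|\partial_{s_l}\log p_Y|\bigg].
\]
By Lemma \ref{lemflat}, $\partial_{s_l}\log p_Y=-\sqrt N\ip{\Sigma^{-1/2}\xi_l}{\varphi\zeta_l}\prec N$. Each difference quotient is at most $\min(CN,|s_l-s_{l'}|^{-1})$, and it vanishes unless one of the two points lies in the support of $\phi$. By \eqref{count}, the right-hand side is at most $N^{1+3\epsilon}$. Markov's inequality completes the proof, since $\epsilon$ is arbitrary. \qed

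\end{document}
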